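# MAXIMAL SPLITTING OF THE LIMIT SPECTRUM OF POOLED SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

The aim of this paper is to find into how many pieces pooling can break a limit spectrum. Serdobolskii [1, Chapter III] derived the limit spectral equations for two pooled samples under the condition $\lambda_1+\lambda_2<1$, where $\lambda_\nu$ is the limit ratio of the dimension to the $\nu$th sample size. His chapter ends with an example in which the spectrum splits into two parts. We find the extreme form of this phenomenon.

Call the connected components of the limit spectrum *bands*. Suppose that the populations are normal and that every mixture of the true covariance matrices has, in the limit, at most $d$ distinct eigenvalues. For two populations with $\lambda_1,\lambda_2\le1$ we prove that there are at most

$$d(d+1)/2$$

bands, whether or not the covariance matrices commute. This number is attained for every $d$, with suitably chosen sample sizes and multiplicities, and only asymptotically commuting matrices can attain it. For arbitrary prescribed ratios $\lambda_\nu$, the largest number of bands is $d^2/2+O(d)$ for two populations and has order $d^k$ for a fixed number $k$ of populations. If "$d$ eigenvalues" is replaced by "$d$ intervals", no bound exists, even for $d=2$.

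The closest earlier bounds are linear in $d$. The analysis of Silverstein and Choi [2] gives at most $d$ bands away from zero for one population. Couillet and Hachem [3, Proposition 3.3] give at most $kd$ for $k$ proportional covariance matrices. Both results allow intervals in place of eigenvalues. Alt, Erdős and Krüger [4, Proposition 2.6] bound the number of bands by the size of a matrix representation, which in our problem depends on the multiplicities. A linear bound for the related symmetric block model was conjectured in [5, Remark 2.9].

Lemma 1 below is a version of the band mass formula of [4], and Lemma 3 extends the gap criteria of [2, 3]. Our construction exploits an effect found by Belinschi, Bercovici, Capitaine and Février [6]: one population eigenvalue can generate several outliers.

## Problem Setting

Fix $k\ge2$. We observe independent samples of sizes $N_1,\dots,N_k$ from the populations $\mathbf N(0,\Sigma_\nu)$ in $\mathbb R^n$. Put

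$$N=\sum_\nu N_\nu,\qquad S=N^{-1}\sum_m\mathbf x_m\mathbf x_m^T,\qquad \Sigma=\mathbf E\,S,$$

where $m$ runs over all observations. Centring each sample at its own mean changes $S$ by a matrix of rank at most $k$, so our results also hold for the centred pooled matrix. As $n\to\infty$, assume the following.

A. The norms $\|\Sigma_\nu\|$ are bounded.

B. $n/N_\nu\to\lambda_\nu\in(0,\infty)$. We write $\pi_\nu=\lim N_\nu/N$.

C. Every *mixture*, that is, convex combination, of $\Sigma_1,\dots,\Sigma_k$ has a limit spectral distribution.

Condition C is the spectral form of condition E in [1]. The problem has *degree at most $d$* if each distribution in C is concentrated on at most $d$ points.

Pass to a subsequence along which the normalized traces of all products of the matrices $\pi_\nu\Sigma_\nu$ converge. By the Gelfand–Naimark–Segal construction, the limits are the joint moments of positive operators $A_1,\dots,A_k$ in a von Neumann algebra with a faithful normal tracial state $\langle\cdot\rangle$. Write $A(u)=\sum u_\nu A_\nu$. For real $u$, the spectrum of $A(u)$ is the support of its distribution.

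We use the following known description. The spectral distribution of $S$ converges in probability to a compactly supported law $F$ on $[0,\infty)$. There are probability measures $F_\nu$ on $[0,\infty)$ whose transforms $u_\nu(z)=\int(z-t)^{-1}F_\nu(dt)$ satisfy, for $\operatorname{Im}z>0$,

$$z=\frac1{u_\nu}+\lambda_\nu\langle A_\nu R^{-1}\rangle,\qquad G(z)\overset{\rm def}=\int\frac{F(dt)}{z-t}=\frac{\langle R^{-1}\rangle}{z},\qquad R=I-A(u(z)).\tag{1}$$

This is the limit form of the deterministic equivalent of Benaych-Georges and Couillet [7, Propositions 3 and 5], with $u_\nu=-c_0g_\nu$ in their notation. To pass to the limit, note that $\operatorname{Im}(zR)\ge\operatorname{Im}z$. Hence $1/u_\nu(iy)-iy$ is bounded uniformly in $n$, which gives tightness. For large $\operatorname{Im}z$, the vector $u(z)$ is the unique small solution of (1). It is determined by the polynomials $\langle A(u)^m\rangle$, which are fixed by C. Thus $F$ does not depend on the subsequence. Normality is used only to obtain this description.

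Let $K$ be the number of connected components of $\operatorname{supp}F$. For real $u$, let $T(u)$ be the mass that the distribution of $A(u)$ gives to $(1,\infty)$.

## Upper Bounds for the Number of Bands

LEMMA 1. *We have $F((0,\infty))\le\sum\lambda_\nu^{-1}$. If $x>0$ and $x\notin\operatorname{supp}F$, then $u$ is analytic at $x$, the numbers $u_\nu(x)$ are real and nonzero, $R(x)$ is invertible, and*

$$F((x,\infty))=T(u(x))+\sum_{\nu:\ u_\nu(x)<0}\lambda_\nu^{-1}.\tag{2}$$

Proof. Multiply the first equation in (1) by $u_\nu/\lambda_\nu$ and sum over $\nu$. This gives

$$\sum_\nu\lambda_\nu^{-1}(zu_\nu-1)=zG-1.\tag{3}$$

Hence $F=\sum F_\nu/\lambda_\nu$ on $(0,\infty)$. This proves the first assertion and shows that $u$ is analytic and real at $x$.

The function $\Gamma=(zR)^{-1}$ satisfies $\operatorname{Im}\Gamma\le0$ and $iy\Gamma(iy)\to I$ as $y\to\infty$. It is therefore the Cauchy transform of a positive measure with values in the algebra. The trace of this measure is $F$, so by faithfulness the measure vanishes near $x$. Thus $\Gamma$ is analytic at $x$. The identities $zR\Gamma=z\Gamma R=I$ and $u_\nu(z-\lambda_\nu z\langle A_\nu\Gamma\rangle)=1$ persist there. Consequently $R(x)$ is invertible and $u_\nu(x)\ne0$.

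With principal logarithms, for $\operatorname{Im}z>0$ we have

$$\int\ln(z-t)\,F(dt)=\langle\ln(zR)\rangle+\sum_\nu\lambda_\nu^{-1}(zu_\nu-1-\ln z-\ln u_\nu).$$

Indeed, on differentiating the right side, the terms containing $u_\nu'$ cancel by (1), and the rest equals $G$ by (3). Both sides are $\ln z+o(1)$ as $z\to i\infty$.

Now let $z\to x$ and take imaginary parts. The spectrum of $zR$ approaches the real axis from above and stays away from zero, while $u_\nu$ approaches it from below. Division by $\pi$ gives (2). □

LEMMA 2. *Let $d$ be the exact degree of the problem, and put*

$$D(u)=\det\big(\langle A(u)^{i+j}\rangle\big)_{0\le i,j<d}.$$

*Then $D$ is a nonzero homogeneous polynomial of degree $d(d-1)$. There is a real homogeneous polynomial $P(\sigma,u)$ of degree $d$, monic in $\sigma$, whose roots for each real $u$ form the spectrum of $A(u)$.*

Proof. The Hankel determinant of order $m$ of a distribution is nonzero exactly when its support has at least $m$ points. The determinant of order $d+1$ vanishes for $u\ge0$, and hence identically. Thus, for real $u$, the spectrum of $A(u)$ has at most $d$ points, and has exactly $d$ if and only if $D(u)\ne0$. In the latter case, if the points $\sigma_i$ have masses $w_i$, then

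$$D(u)=\prod_iw_i\prod_{i<j}(\sigma_i-\sigma_j)^2.\tag{4}$$

For complex $u$ with $D(u)\ne0$, define the monic polynomial $P(\cdot,u)$ of degree $d$ by the linear equations

$$\langle P(A(u),u)A(u)^i\rangle=0,\qquad 0\le i<d.$$

Its coefficients are homogeneous rational functions of $u$. The identity $P(A(u),u)=0$ holds for real $u$, and therefore for complex $u$. Since $D(u)\ne0$, the operators $I,\dots,A(u)^{d-1}$ are linearly independent. So $P(\cdot,u)$ is the minimal polynomial of $A(u)$, and its roots are bounded by $\|A(u)\|$.

The coefficients of $P$ are thus locally bounded. By the Riemann extension theorem and homogeneity, they are polynomials. The identity $P(A(u),u)=0$ extends to all $u$, so each spectral point is a root. The converse extends to the zeros of $D$ by continuity of roots and upper semicontinuity of the spectrum. □

THEOREM 1. *Let conditions A–C hold and let the degree be at most $d$.*

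1° *If $k=2$ and $\lambda_1,\lambda_2\le1$, then $K\le d(d+1)/2$.*

2° *If equality holds in* 1°, *then $n^{-1}\|\Sigma_1\Sigma_2-\Sigma_2\Sigma_1\|_F^2\to0$, where $\|\cdot\|_F$ is the Frobenius norm.*

3° *If $k=2$ and $\lambda_1,\lambda_2$ are arbitrary, then $K\le d(d+3)/2+2$.*

4° *For all $k$ and $\lambda_1,\dots,\lambda_k$, we have $K\le6(4d)^k$.*

Proof. The bounds increase strictly with $d$, so we may take $d$ to be the exact degree. Call a number in $(0,1)$ a *label* if it equals $F((x,\infty))$ for some $x\notin\operatorname{supp}F$. Such an $x$ is positive. Any $m$ bands can be separated by $m-1$ points with different labels. Hence $K-1$ does not exceed the number of labels.

Let $k=2$. Put $B_\theta=\theta A_1+A_2$ and $D(\theta)=D(\theta,1)$. For real $\theta$, let $\sigma(\theta,t)$, $0<t<1$, be the decreasing quantile function of $B_\theta$. It is a step function of $t$. Denote its set of jump points by $J(\theta)$. Weyl's inequality gives

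$$|\sigma(\theta,t)-\sigma(\theta',t)|\le\|A_1\|\,|\theta-\theta'|.$$

So the size of the jump at a fixed $t$ is Lipschitz in $\theta$, uniformly in $t$. In particular, $J(\theta)\supset J(\theta_0)$ for $\theta$ near $\theta_0$. On an interval free of zeros of $D$, the set $J(\theta)$ has $d-1$ elements and is therefore constant.

Let $\theta_0$ be a real zero of $D$, with $|J(\theta_0)|=d-1-f$. For nearby $\theta\ne\theta_0$ there are $f$ additional jumps, each of size $O(|\theta-\theta_0|)$. By (4), the zero has multiplicity at least $2f$. Let $f_+$ and $f_-$ be the sums of the numbers $f$ over the positive and the negative zeros. Let $J_+$ and $J_-$ be the unions of $J(\theta)$ over $\theta>0$ and $\theta<0$. Passing through a zero adds at most $f$ elements to the union. Thus

$$|J_\pm|\le d-1+f_\pm,\qquad f_++f_-\le d(d-1)/2.\tag{5}$$

If $\lambda_1,\lambda_2\le1$, then (2) shows that a label can arise only from $u_1,u_2>0$. It then belongs to $J(u_1/u_2)\subset J_+$. Hence $K\le d+f_+$, which proves statement 1.

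In the case of equality, $f_+=d(d-1)/2$, so all zeros of $D(\theta)$ are real. On a real interval without zeros the masses $w_i$ are constant. By (4), the discriminant of $P(\cdot,\theta,1)$ is a constant multiple of $D(\theta)$. The roots of $P(\cdot,\theta,1)$ are therefore locally holomorphic off the real axis.

They are also locally holomorphic at real points. This follows from Rellich's theorem [8]: a monic polynomial that depends analytically on one real parameter and has only real roots admits analytic root functions. By the monodromy theorem, the roots are entire functions of $\theta$. They are $O(1+|\theta|)$, so $\sigma_i(\theta)=p_i\theta+q_i$.

On an interval without zeros we now have $\langle B_\theta^m\rangle=\sum w_i(p_i\theta+q_i)^m$ for all $m$. Let $E_i$ be the spectral projections of $B_\theta$ at one point of this interval. Differentiation and polynomial interpolation give $\langle A_1E_i\rangle=w_ip_i$. The case $m=2$ gives $\langle A_1^2\rangle=\sum w_ip_i^2$. Hence

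$$\Big\langle\Big(A_1-\sum p_iE_i\Big)^2\Big\rangle=0.$$

Thus $A_1$ commutes with $B_\theta$, and so with $A_2$. This holds for every subsequential limit $(A_1,A_2)$, and statement 2 follows.

Now let $\lambda_1,\lambda_2$ be arbitrary. By (2), the vectors $u$ with two positive coordinates give at most $|J_+|$ labels. Those with two negative coordinates give at most one. The two mixed sign patterns give, respectively, numbers of the form

$$t+\lambda_1^{-1}\quad\text{and}\quad1-t+\lambda_2^{-1},\qquad t\in J_-\cup\{0,1\}.$$

Every label is less than $1$ and at most $\lambda_1^{-1}+\lambda_2^{-1}$. These two numbers have sum $1+\lambda_1^{-1}+\lambda_2^{-1}$, so they cannot both be labels for the same $t$. Hence $K-1\le|J_+|+|J_-|+3$, and (5) gives statement 3.

For general $k$, Lemma 2 shows that $T$ is locally constant on $\{u\in\mathbb R^k:P(1,u)\ne0\}$. By Warren's theorem [9, Theorem 2], the complement in $\mathbb R^k$ of the zero set of a polynomial of degree at most $d$ has at most $6(2d)^k$ components. The right side of (2) therefore takes at most $2^k\cdot6(2d)^k$ values. One of them is $0$, which is not a label. This proves statement 4. □

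## Gaps as Local Minima of a Potential

Let $\mu$ be a compactly supported probability measure on $[0,\infty)^k$. Given $\lambda_1,\dots,\lambda_k$, choose diagonal matrices $\Sigma_\nu$ such that the vectors $(\pi_1\Sigma_{1,ii},\dots,\pi_k\Sigma_{k,ii})$, $i\le n$, lie in $\operatorname{supp}\mu$ and have limit distribution $\mu$. We call this a *diagonal problem*. It satisfies A–C, and its degree is at most $d$ if $\mu$ is concentrated on $d$ points.

For vectors $u$ with positive coordinates such that $1-a\cdot u\ne0$ on $\operatorname{supp}\mu$, define

$$\Phi_x(u)=\sum_\nu\lambda_\nu^{-1}(xu_\nu-\ln u_\nu)+\int\ln|1-a\cdot u|\,\mu(da).\tag{6}$$

A *stable point* of a function is a critical point with positive definite Hessian. By the implicit function theorem, stable points persist under perturbations that are locally small in $C^2$.

LEMMA 3. *If $x>0$ and $v$ is a stable point of $\Phi_x$, then $x\notin\operatorname{supp}F$ and $u(x)=v$. If there are $V$ such pairs $(x,v)$ for which the functions $a\mapsto\operatorname{sign}(1-a\cdot v)$ on $\operatorname{supp}\mu$ are all different, then the points $x$ lie in different components of $\mathbb R\setminus\operatorname{supp}F$. In particular, $K\ge V-1$.*

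Proof. The equations $\nabla\Phi_x=0$ are the first equations in (1) with $z=x$. They have a solution $\tilde u(z)$ that is analytic near $x$ and real for real $z$, with $\tilde u(x)=v$. The Hessian $H$ at $v$ is positive definite and has nonpositive off-diagonal entries. Hence $H^{-1}$ has nonnegative entries and a positive diagonal. All coordinates of

$$\tilde u'(x)=-H^{-1}(\lambda_1^{-1},\dots,\lambda_k^{-1})^T$$

are therefore negative. So $\operatorname{Im}\tilde u_\nu(z)<0$ for $z$ near $x$ in the upper half-plane.

Fix such a $z$, and put $h=-\operatorname{Im}u$ and $\tilde h=-\operatorname{Im}\tilde u$. Taking imaginary parts in (1) gives

$$\lambda_\nu\int\frac{a_\nu\,(a\cdot h)}{|1-a\cdot u|^2}\,\mu(da)<\frac{h_\nu}{|u_\nu|^2},\tag{7}$$

and the same holds for $\tilde u,\tilde h$. The difference $\Delta=\tilde u-u$ satisfies

$$\frac{\Delta_\nu}{u_\nu\tilde u_\nu}=\lambda_\nu\int\frac{a_\nu\,(a\cdot\Delta)}{(1-a\cdot u)(1-a\cdot\tilde u)}\,\mu(da).$$

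Let $\rho=\max_\nu|\Delta_\nu|(h_\nu\tilde h_\nu)^{-1/2}$. Then $|a\cdot\Delta|\le\rho\,(a\cdot h)^{1/2}(a\cdot\tilde h)^{1/2}$. If $\rho>0$, the Schwarz inequality and (7) give $|\Delta_\nu|<\rho(h_\nu\tilde h_\nu)^{1/2}$ for all $\nu$, a contradiction. Thus $u=\tilde u$. By (1), $G$ is analytic near $x$ and real on the real axis there, so $x\notin\operatorname{supp}F$.

By Lemma 1, on each component of $(0,\infty)\setminus\operatorname{supp}F$ the function $1-a\cdot u(x)$ is continuous and nonzero for every $a\in\operatorname{supp}\mu$. This gives the second assertion. □

We shall produce stable points of (6) from a simpler potential. A *system of order $(m,d)$* consists of weights $r_j>0$ and affine forms

$$\ell_j(y,\tau)=b_j\cdot y+\alpha_j\tau-\beta_j,\qquad y\in\mathbb R^m,\quad\tau\in\mathbb R,\quad j=1,\dots,d,$$

where $b_j\in[0,\infty)^m$ and $\alpha_j\ge0$. Its potential is

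$$Q(y,\tau)=|y|^2/2+\sum_jr_j\ln|\ell_j(y,\tau)|.$$

We call $(y,\tau)$ stable if $y$ is a stable point of $Q(\cdot,\tau)$. The signs of $\ell_1,\dots,\ell_d$ at such a point form a *stable sign vector*.

An arrangement of $d$ lines cuts the plane into at most $1+d(d+1)/2$ cells. The next lemma, which is the main step of the construction, places a stable point in every one of them.

LEMMA 4. *For each $d\ge1$ there is a system of order $(1,d)$, with $b_j=1$ and $\alpha_j>0$, such that:*

(a) *there are at least $1+d(d+1)/2$ stable sign vectors;*

(b) *there are at least $d-1$ stable points on the axis $y=0$;*

(c) *for some $\delta>0$ there are $d$ different sign vectors, none equal to $(+,\dots,+)$, each of which occurs at a stable point of every height $y\in(0,\delta)$.*

Proof. Here stability means

$$y+\sum_j\frac{r_j}{\ell_j}=0,\qquad\sum_j\frac{r_j}{\ell_j^2}<1.\tag{8}$$

We first show that (b) implies (c). For a fixed $y$ and a fixed sign vector, $\tau$ ranges over an interval on which $\sum r_j/\ell_j$ has negative derivative. So the points in (b) have different sign vectors. Each of these vectors contains both signs, because $\sum r_j/\ell_j=0$. Solving (8) for $\tau$, we continue each point to all small heights $y$.

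One more vector is $(-,\dots,-)$. On its interval, $\sum r_j/\ell_j$ decreases from $0$ to $-\infty$, so the equation in (8) has a root for every $y>0$. At this root $r_j/|\ell_j|\le y$, and hence $\sum r_j/\ell_j^2\le y^2\sum r_j^{-1}$. This is less than $1$ for small $y$, which proves (c).

We prove (a) and (b) by induction. A single form $\ell=y+s$ of weight $r$ has the stable points

$$s=\pm\tfrac52\sqrt r,\qquad y=\mp\tfrac12\sqrt r,\qquad\ell=\pm2\sqrt r.\tag{9}$$

This settles $d=1$.

Suppose that a system with $d$ forms is given. Mark one stable point for each stable sign vector. Choose $\beta\in(0,\delta/2)$ different from the heights of all marked points. For each of the $d$ vectors in (c), replace its marked point by two stable points, of heights $\beta/2$ and $2\beta$. We add the form

$$\ell_{d+1}=y+\alpha\tau-\beta$$

with weight $r$, choosing first $r$ and then $\alpha$.

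Begin with $\alpha=0$. For small $r$ all marked points persist, with $\tau$ unchanged. Thus each old stable sign vector has a stable extension, and each of the $d$ vectors in (c) has both extensions. On the axis $y=0$ the new equation is

$$\sum_{j\le d}r_j/\ell_j=r/\beta.$$

For small $r$ the $d-1$ simple roots from (b) persist and remain stable. There is a further simple root on the interval where all old forms are positive, since the sum decreases there from $+\infty$ to $0$. At this root $r_j/\ell_j\le r/\beta$ for $j\le d$, so

$$\sum_{j\le d+1}r_j/\ell_j^2\le(r/\beta)^2\sum_{j\le d}r_j^{-1}+r/\beta^2<1$$

if $r$ is small. Fix such an $r$. The finitely many points obtained so far persist for small $\alpha>0$; for the $d$ points on the axis we keep $y=0$ and solve for $\tau$. This gives (b) for $d+1$.

Finally, put $\tau=(\beta+s)/\alpha$ with $s=\pm\frac52\sqrt r$. Then $\ell_{d+1}=y+s$, while all old forms tend to $+\infty$ as $\alpha\to0$, locally uniformly in $y$. Their contributions to (8) tend to zero. By (9), both extensions of $(+,\dots,+)$ are stable for small $\alpha$.

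Altogether $d+1$ different old vectors have two stable extensions. The number of stable sign vectors has grown by at least $d+1$, which gives (a). □

LEMMA 5. *If a system of order $(m,d)$ has $V$ stable sign vectors, then for every $q\ge1$ some system of order $(m+1,d+q)$ has at least $qV$.*

Proof. Let $Q$ be the given potential, with stable points $(y_i,\tau_i)$ representing its $V$ sign vectors. Let $\widetilde Q(\eta,\tau)$ be the potential of Lemma 4 with $q$ forms, and let $\delta$ be as in (c). Choose an increasing affine function $g$ such that $g((0,\delta))$ contains all the $\tau_i$. Then

$$\widetilde Q(\eta,\tau)+\varepsilon^2Q(y/\varepsilon,g(\eta))$$

is the potential of a system of order $(m+1,d+q)$ in the variables $(y,\eta)$. With $\xi=y/\varepsilon$, its critical equations are

$$\nabla_\xi Q(\xi,g(\eta))=0,\qquad\partial_\eta\widetilde Q(\eta,\tau)+O(\varepsilon^2)=0.$$

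At $\varepsilon=0$, take $\xi=y_i$, $\eta=g^{-1}(\tau_i)$, and one of the $q$ values of $\tau$ supplied by (c). This gives $qV$ solutions with different sign vectors. The Jacobian in $(\xi,\eta)$ is block triangular and invertible, so they persist for small $\varepsilon$. The Hessian in $(y,\eta)$ has off-diagonal blocks $O(\varepsilon)$, and its diagonal blocks have positive definite limits. Hence the solutions are stable. □

## Pooled Matrices with the Largest Number of Bands

LEMMA 6. *Suppose that a system of order $(k-1,d)$ has $V$ stable sign vectors.*

1° *There are diagonal problems with $K\ge V-1$ in which $\mu$ is concentrated on $d$ points of $(0,\infty)^k$ and $\sum\lambda_\nu$ is arbitrarily small.*

2° *For any prescribed $\lambda_1,\dots,\lambda_k$ there is a diagonal problem with $K\ge V$ in which $\mu$ is concentrated on $d+1$ points of $(0,\infty)^k$.*

Proof. We first turn $\tau$ into a $k$th variable. For $Y\in\mathbb R^k$ put

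$$W_s(Y)=|Y|^2/2-s\,\mathbf e\cdot Y+\sum_jr_j\ln|L_j(Y)|,\qquad L_j(Y)=\hat b_j\cdot Y-\beta_j,$$

where $\hat b_j=(b_j,\rho\alpha_j)$, $\rho>0$, and $\mathbf e=\mathbf e_k=(0,\dots,0,1)$.

Let $(y,\tau)$ be stable and set $Y=(y,\tau/\rho)$. Then $L_j(Y)=\ell_j(y,\tau)$, and the first $k-1$ partial derivatives of $W_s$ vanish at $Y$. We choose $s$ so that the last one vanishes too. As $\rho\to0$, the Hessian at $Y$ tends to $\operatorname{diag}(\nabla_y^2Q,1)$.

Fixing a small $\rho$, we obtain $V$ stable points of the functions $W_s$ with different sign vectors. Perturb the $\hat b_j$ so that all their coordinates are positive. The $V$ points persist, and they do so for all unit vectors $\mathbf e$ in some neighbourhood $U$ of $\mathbf e_k$.

Next consider

$$\Psi_x(u)=\sum_\nu c_\nu(xu_\nu-\ln u_\nu)+w\ln(1-u_k),$$

where $c_\nu>0$ and $w\in\{0,1\}$; the last term is omitted when $w=0$. Suppose that for some $x^0>0$ the function $\Psi_{x^0}$ has a stable point $u^0$, with Hessian $\operatorname{diag}(h_\nu^2)$, $h_\nu>0$, such that

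$$(c_1/h_1,\dots,c_k/h_k)=\kappa\,\mathbf e,\qquad\kappa>0,\quad\mathbf e\in U.\tag{10}$$

For small $\varepsilon>0$ substitute $u_\nu=u_\nu^0+\varepsilon Y_\nu/h_\nu$ and $x=x^0-\varepsilon s/\kappa$. Define vectors $a_j\in(0,\infty)^k$ by

$$a_{j\nu}=\hat b_{j\nu}h_\nu/Z_j,\qquad Z_j=\sum_\nu\hat b_{j\nu}h_\nu u_\nu^0+\varepsilon\beta_j.$$

Then $1-a_j\cdot u=-\varepsilon L_j(Y)/Z_j$. Taylor's formula gives

$$\varepsilon^{-2}\Big[\Psi_x(u)+\varepsilon^2\sum_jr_j\ln|1-a_j\cdot u|\Big]=W_s(Y)+\text{const}+O(\varepsilon).\tag{11}$$

Here the constant does not depend on $Y$, and the error is $O(\varepsilon)$ in $C^2$ on bounded sets of $Y$. For small $\varepsilon$, the function in brackets therefore has $V$ stable points with different sign vectors, at positive values of $x$. Put $r=\sum r_j$.

For statement 1 take $w=0$, $x^0=1$, $u^0=(1,\dots,1)$ and $c_1=\dots=c_{k-1}=1$. Then $c_\nu/h_\nu=\sqrt{c_\nu}$, so (10) holds when $c_k$ is large. After division by $\varepsilon^2r$, the bracket in (11) is the potential (6) with

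$$\mu=\sum_j(r_j/r)\,\delta_{a_j},\qquad\lambda_\nu=\varepsilon^2r/c_\nu.$$

Lemma 3 gives statement 1.

For statement 2 take $w=1$ and $c_\nu=1/\lambda_\nu$. For $0<v<v_*=(1+\sqrt{\lambda_k})^{-1}$ set

$$x^0=\frac1v+\frac{\lambda_k}{1-v},\qquad u_k^0=v,\qquad u_\nu^0=\frac1{x^0}\quad(\nu<k).$$

This is a stable point, with $h_k^2=\lambda_k^{-1}v^{-2}-(1-v)^{-2}$ and $h_\nu^2=(x^0)^2/\lambda_\nu$ for $\nu<k$. As $v\uparrow v_*$, we have $h_k\to0$, while the other $h_\nu$ have positive limits. Fix $v$ so close to $v_*$ that (10) holds, and take

$$\mu=(1-\varepsilon^2r)\,\delta_{\mathbf e_k}+\varepsilon^2\sum_jr_j\delta_{a_j}.$$

Its potential (6) differs from the bracket in (11) by $-\varepsilon^2r\ln(1-u_k)$. This changes only the constant and the error term in (11).

By Lemma 3 we obtain $V$ points $x$ in different gaps. At each of them $u_k<1$, so $F((x,\infty))<1$ by (2). There is thus one more band below all these points, and $K\ge V$. The argument is unaffected when the atom $\mathbf e_k$ is moved slightly into $(0,\infty)^k$. □

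THEOREM 2. *In each of the following cases there is a diagonal problem of degree at most $d$, with positive definite covariance matrices, that has the stated number of bands.*

1° *For $k=2$ and any $d\ge1$, with $\lambda_1+\lambda_2$ as small as we please:* $K=d(d+1)/2$.

2° *For $k=2$, any $d\ge1$ and any prescribed $\lambda_1,\lambda_2$:* $K\ge d(d-1)/2+1$.

3° *For any $k\ge2$, any $d>k$ and any prescribed $\lambda_1,\dots,\lambda_k$:* $K\ge2\lfloor(d-1)/k\rfloor^k$.

Proof. Lemma 4 and the first part of Lemma 6 give $K\ge d(d+1)/2$. Theorem 1 gives the reverse inequality, and statement 1 follows.

Statement 2 is trivial for $d=1$. For $d\ge2$, apply the second part of Lemma 6 to the system of Lemma 4 with $d-1$ forms.

For statement 3 let $q=\lfloor(d-1)/k\rfloor$. Lemma 4 gives a system of order $(1,2q)$ with at least $2q^2$ stable sign vectors. Applying Lemma 5 a total of $k-2$ times, we get a system of order $(k-1,kq)$ with at least $2q^k$ of them. Since $kq+1\le d$, the second part of Lemma 6 completes the proof. □

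Thus $d(d+1)/2$ is the exact maximum over the range $\lambda_1+\lambda_2<1$ considered in [1]. For prescribed $\lambda_1,\lambda_2$, including equal sample sizes, Theorems 1 and 2 determine the maximum up to $O(d)$. For fixed $k\ge3$ they determine its order $d^k$. We do not determine the linear term in the first case or the leading constant in the second.

Unequal multiplicities are essential for these examples. If $\mu$ has $d$ atoms of equal mass and all $\lambda_\nu\le1$, then (2) makes every label a multiple of $1/d$, so that $K\le d$.

## Populations Whose Limit Spectra Are Intervals

For one population, or for proportional covariance matrices, an interval of eigenvalues counts in the bounds of [2, 3] as a single eigenvalue. For general pooled matrices this remains true for one interval, provided that all $\lambda_\nu\le1$, but it fails for two.

THEOREM 3.

1° *If conditions A–C hold, all $\lambda_\nu\le1$, and every mixture has a connected limit spectrum, then $K=1$.*

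2° *Let $k=2$. For any $\lambda_1,\lambda_2$ and any integer $m$ there is a diagonal problem with $K\ge m$ in which the limit spectrum of every mixture has at most two components, and those of $\Sigma_1$, $\Sigma_2$ and $\Sigma$ are intervals.*

Proof. Under the assumptions of statement 1, formula (2) shows that a label must equal $T(u)$ for a positive vector $u$ with $1\notin\operatorname{spec}A(u)$. This spectrum is connected, so $T(u)$ is $0$ or $1$. Hence there are no labels, and $K=1$.

For statement 2, Lemma 4 and the proof of Lemma 6 give a finitely supported measure $\mu_0$ on $(0,\infty)^2$ and $m+1$ stable points $v_i=u(x_i)$ with different sign vectors. Move one atom slightly, if necessary, so that $\lambda_1\langle A_1\rangle\ne\lambda_2\langle A_2\rangle$. By (1), as $z\to\infty$ the difference $1/u_1-1/u_2$ has a nonzero limit, while $u_1/u_2\to1$. So the analytic function $u_1/u_2$ is not constant. After small changes of the $x_i$, the vectors $v_i$ are pairwise nonparallel, and none is parallel to $(1,1)$.

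Let $\Lambda_i$ be the line $a\cdot v_i=1$. Choose a closed rectangle $\Pi\subset(0,\infty)^2$, with sides parallel to the axes, whose interior contains the atoms and meets every $\Lambda_i$. We may assume that no corner lies on any $\Lambda_i$ and that no boundary point lies on two of these lines. Remove from $\Pi$ the strips $|1-a\cdot v_i|<\delta$ and call the remainder $\Pi_\delta$. For small $\delta$ it still contains the atoms.

Let $\mu_1$ be a probability measure with support $\Pi_\delta$, and put $\mu=(1-\varepsilon)\mu_0+\varepsilon\mu_1$. For fixed $\delta$ and small $\varepsilon$, the stable points persist. By Lemma 3, $K\ge m$.

Up to a positive factor, the limit spectrum of a mixture is the image of $\Pi_\delta$ under $a\mapsto\theta a_1+(1-\theta)a_2$, for some $\theta\in[0,1]$. A point $t$ of the image of $\Pi$ is missing from it exactly when the chord $\Pi\cap\{\theta a_1+(1-\theta)a_2=t\}$ is covered by the strips. Let $(\theta_i,t_i)$ be the parameters of $\Lambda_i$. The $\theta_i$ are distinct and differ from $0$, $\frac12$ and $1$.

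As $\delta\to0$, any limit of covered chords is a segment or a point contained in $\bigcup\Lambda_i$. It cannot be a point, since chords of a rectangle can shrink only to a corner. So it is one of the chords $\Lambda_i\cap\Pi$. For small $\delta$, therefore, all covered chords have parameters in prescribed small rectangular neighbourhoods of the points $(\theta_i,t_i)$.

Take these neighbourhoods with disjoint ranges of $\theta$ that avoid $0$, $\frac12$ and $1$. Make them so small that, in the $i$th one, the ends of the chord stay on fixed sides of $\Pi$ and away from the other lines. For small $\delta$, such a chord is covered if and only if both its ends lie in the $i$th strip. At fixed $\theta$ the ends are affine in $t$, so the missing values of $t$ form one interval.

Hence every image has at most two components. Nothing is missing for $\theta=1,0,\frac12$, which correspond to $\Sigma_1$, $\Sigma_2$ and $\Sigma$. □

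Example. The case $d=2$ of the extremal problem can be checked by hand. Let $\lambda_1=1/4$, $\lambda_2=10^{-4}$ and

$$\mu=0.99\,\delta_{(0.1,\,0.9)}+0.01\,\delta_{(0.9,\,0.1)}.$$

As in the closing example of [1], there are two common eigenspaces. Here the limit spectrum of $\Sigma$ is the single point $1$. Put

$$X_\nu(u)=\frac1{u_\nu}+\lambda_\nu\int\frac{a_\nu\,\mu(da)}{1-a\cdot u}.$$

The critical points of $\Phi_x$ are given by $X_1=X_2=x$. Direct evaluation gives the following rounded values.

| $u$ | $(1.2,\,0.88)$ | $(1.2,\,0.89)$ | $(0.8,\,1.09)$ | $(0.8,\,1.10)$ |
|---|---|---|---|---|
| $X_1-X_2$ | $-0.036$ | $0.009$ | $-0.059$ | $0.002$ |

So there is a critical point on the segment joining the first two points, and another on the segment joining the last two. On both segments

$$\sum_\nu\lambda_\nu u_\nu^2\int\frac{a_\nu^2\,\mu(da)}{(1-a\cdot u)^2}<0.7,$$

which makes the Hessian positive definite. By Lemma 3 there are gaps meeting $[1.12,1.14]$ and $[0.90,0.92]$, and by (2) their labels are $0.01$ and $0.99$. By Theorem 1 there are exactly three bands. Their masses are $0.01$, $0.98$ and $0.01$.
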